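# THE VALUE OF COMMON RANDOMNESS UNDER DISTRIBUTION SHIFT: A SHARP WORST-CASE PRODUCT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much rate common randomness can save when a source is compressed and then reconstructed with a different distribution. We treat squared error and take the worst case over all pairs of distributions on $\mathbb R^d$ with finite second moments. For coding over long blocks, we prove an explicit inequality that holds in every dimension. It converts a compression rate $R$ and a common randomness rate $R_c$ into an equivalent rate with unlimited common randomness, while giving up a fraction $\varepsilon$ of the reduction in distortion. As $\varepsilon\to0$ with $\sqrt d\log(1/\varepsilon)\ll R\le R+R_c\ll d\log(1/\varepsilon)$, we show that the best possible equivalent rate is
$$(4+o(1))\,\frac{R\,(R+R_c)}{d\log(1/\varepsilon)}.$$
The inequality remains asymptotically optimal within a factor $9/8$ when $R+R_c$ grows to any fixed fraction, less than one, of $\frac d2\log(1/\varepsilon)$. We also consider dropping common randomness altogether while matching its distortion at rate $r$ up to $O(e^{-2r})$. For every $d\ge4$, the worst-case factor by which the rate must grow is within $1$ of $\sqrt{d/2}$. For one-shot entropy constrained transport, this factor lies between $\sqrt{d/2}-1$ and $\sqrt{2d}+9$.

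## 1 INTRODUCTION

A random seed shared by the encoder and decoder does not change the classical rate-distortion function. It does help once the reconstruction must follow a prescribed distribution (Saldi et al., 2015; Theis & Agustsson, 2021; Wagner, 2022). If that distribution is the one of the source, the benefit obeys a simple universal rule: removing the seed at most doubles the squared error (Blau & Michaeli, 2019; Yan et al., 2021).

Liu et al. (2022) considered systems that compress and restore at once, so that the source distribution $p_X$ and the target distribution $p_Y$ differ. They modelled such a system as optimal transport through an entropy bottleneck. Their binary and Gaussian examples and their experiments show that common randomness helps, and they raised the case of a rate-limited seed as an open direction. For a given pair of distributions, the long-block tradeoff has a single-letter description, and it has been evaluated in Gaussian cases (Xie et al., 2024; Chen et al., 2025). These results do not say how much the seed can be worth for general high-dimensional data, or at what price it can be exchanged for communication.

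We show that there is a universal exchange law. In the worst case it is governed by the product of the two information constraints. Our contributions are the following.

- For every dimension and every pair with finite second moments, we bound the distortion with limited common randomness in terms of the distortion with unlimited common randomness (Theorem 1). No density or regularity of the transport map is assumed.
- We construct pairs for which this bound has the optimal leading constant, at high accuracy and for rates well between $\sqrt d\log(1/\varepsilon)$ and $d\log(1/\varepsilon)$. At rates proportional to $d\log(1/\varepsilon)$, the same construction comes within a factor $9/8$ (Theorem 2 and Corollary 1).
- For the case of no common randomness, we carry the bound over to the one-shot problem of Liu et al. This costs a factor of about two in rate, logarithmic terms, and a small additive distortion (Theorem 3 and Corollary 2).

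The main tool is a decorrelation theorem (Theorem 4). It shows that the information needed to remove the correlation between two random vectors is controlled by the geometric mean of their dimension and their mutual information.

## 2 THEORETICAL FORMULATION

Throughout, $p_X$ and $p_Y$ are distributions on $\mathbb R^d$ with finite second moments, and logarithms are natural. We write $\sigma_X^2=\mathbb E\|X-\mathbb EX\|^2$, and similarly $\sigma_Y^2$. For a joint distribution $q$ of $(X,Y)$, let
$$\tau(q)\triangleq\mathbb E_q\langle X,Y\rangle-\langle\mathbb E_qX,\mathbb E_qY\rangle$$
be the trace of its cross-covariance. Let $D_{\max}$ be the distortion of the independent coupling, and let $W_2^2$ be the least distortion of any coupling. Every coupling $q$ of $p_X$ and $p_Y$ satisfies
$$\mathbb E_q\|X-Y\|^2=D_{\max}-2\tau(q).\tag{1}$$

### 2.1 TRANSPORT WITH LIMITED COMMON RANDOMNESS

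**Definition 1** (Asymptotic Distortion-Rate Functions). With $X\sim p_X$ and $Y\sim p_Y$, define
$$D(R,R_c)\triangleq\inf\big\{\mathbb E\|X-Y\|^2:\ X\leftrightarrow Z\leftrightarrow Y,\ \ I(X;Z)\le R,\ \ I(Y;Z)\le R+R_c\big\},$$
$$D^{(\infty)}_{\rm cr}(r)\triangleq\inf\big\{\mathbb E\|X-Y\|^2:\ I(X;Y)\le r\big\}.$$

The first function is the least distortion for long i.i.d. blocks at compression rate $R$ and common randomness rate $R_c$. The second is its counterpart with an unlimited seed (Saldi et al., 2015; Wagner, 2022; see Xie et al., 2024, Theorem 1). Our proofs use only the formulas.

**Definition 2** (Equivalent Rate). For $\varepsilon\in(0,1)$, let $R_{\rm eq}=R_{\rm eq}(d,\varepsilon,R,R_c)$ be the supremum of all $r\ge0$ such that every pair $p_X,p_Y$ on $\mathbb R^d$ satisfies
$$D(R,R_c)\le(1-\varepsilon)\,D^{(\infty)}_{\rm cr}(r)+\varepsilon\,D_{\max}.\tag{2}$$

Inequality (2) says that the resources $(R,R_c)$ secure all but a fraction $\varepsilon$ of the reduction in distortion that rate $r$ secures with an unlimited seed. We normalize by
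$$L\triangleq\log\frac1\varepsilon,\qquad T\triangleq\frac{dL}2,\qquad\alpha\triangleq\frac RT,\qquad\beta\triangleq\frac{R+R_c}T.$$
Here $T$ is the rate needed to describe a standard Gaussian vector in $\mathbb R^d$ with relative squared error $\varepsilon$. We consider $0<\alpha\le\beta<1$.

**Theorem 1.** *For every $d\ge1$, $\varepsilon\in(0,1)$ and $0<\alpha\le\beta<1$,*
$$R_{\rm eq}\ge T\,J(\alpha,\beta),\qquad J(\alpha,\beta)\triangleq\frac{\alpha\beta\,(2-\alpha-\beta)}{1-\alpha\beta}.$$

Equivalently, limiting the seed forfeits at most a fraction $(1-\beta)^2/(1-\alpha\beta)$ of the compression rate. This fraction vanishes as $R+R_c$ approaches $T$.

For the converse, let $\overline J(\alpha,\beta)$ be the unique solution $j\in(\alpha\beta,\alpha)$ of
$$j=\alpha\beta+\sqrt{(\alpha^2-j^2)(\beta^2-j^2)}.\tag{3}$$
It exists and is unique because the right side decreases in $j$, exceeds $j$ at $j=\alpha\beta$, and is below $j$ at $j=\alpha$.

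**Theorem 2.** *Along any sequence of parameters with $\varepsilon\to0$, $\alpha\sqrt d\to\infty$ and $\limsup\beta<1$,*
$$R_{\rm eq}\le(1+o(1))\,T\,\overline J(\alpha,\beta).$$
*Moreover, $\overline J(\alpha,\beta)\le\min\{2\alpha\beta,\ \tfrac98J(\alpha,\beta)\}$ for all $0<\alpha\le\beta<1$.*

Since $J\ge2\alpha\beta(1-\beta)$, the two theorems meet when $\beta\to0$.

**Corollary 1** (Product Law). *If $\varepsilon\to0$, $R/(\sqrt d\,L)\to\infty$ and $(R+R_c)/(dL)\to0$, then*
$$R_{\rm eq}=(4+o(1))\,\frac{R\,(R+R_c)}{d\log(1/\varepsilon)}.$$

In this range, a system with no seed needs rate $(\frac12+o(1))\sqrt{drL}$ in the worst case to match a seeded system of rate $r$. A seed much shorter than the message gives no first-order improvement. Once the seed is much longer than the message, doubling it halves the required communication.

### 2.2 THE ONE-SHOT SETTING

**Definition 3** (One-Shot Distortion-Rate Functions; Liu et al., 2022). Fix the marginals $p_X$ and $p_Y$. The function $D_{\rm ncr}(R)$ is the infimum of $\mathbb E\|X-Y\|^2$ over chains $X\leftrightarrow Z\leftrightarrow Y$ with $H(Z)\le R$. The function $D_{\rm cr}(R)$ is the same infimum over laws $p_Up_Xp_{Z|X,U}p_{Y|Z,U}$ with $H(Z|U)\le R$.

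Entropy dominates mutual information, so $D_{\rm ncr}(R)\ge D(R,0)$ and $D_{\rm cr}(r)\ge D_{\rm cr}^{(\infty)}(r)$.

**Theorem 3.** *Let $r>0$, $\varepsilon,\delta\in(0,1)$ and $\Lambda\triangleq r+\sqrt{d\,r\log(1/\varepsilon)}$. Every pair $p_X,p_Y$ on $\mathbb R^d$ satisfies*
$$D_{\rm ncr}\Big(\Lambda+3\log(\Lambda+4)+4\log\tfrac1\delta+16\Big)\le(1-\varepsilon)D^{(\infty)}_{\rm cr}(r)+\varepsilon D_{\max}+\delta\sigma_X\sigma_Y.$$

The left side refers to one sample and no seed. The competitor on the right may use both long blocks and an unlimited seed.

These results also determine the value of common randomness in a fixed dimension. Let $c_d$ be the infimum of all $c>0$ such that every pair on $\mathbb R^d$ satisfies
$$D(cr,0)\le D^{(\infty)}_{\rm cr}(r)+O(e^{-2r})\qquad\text{as }r\to\infty,$$
where the implied constant may depend on the pair. The tolerance $e^{-2r}$ is the error of a single Gaussian coordinate that receives the entire rate $r$. Define $c_d^{(1)}$ in the same way from $D_{\rm ncr}$ and $D_{\rm cr}$.

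**Corollary 2.** *For every $d\ge4$,*
$$\sqrt{d/2}-\tfrac34\le c_d\le\sqrt{d/2}+\tfrac12,\qquad\sqrt{d/2}-\tfrac34\le c_d^{(1)}\le\sqrt{2d}+9.$$

### 2.3 NUMERICAL EXAMPLES

Table 1 compares the two bounds when $R_c=0$. In this case $J=2\alpha^2/(1+\alpha)$ and $\overline J=(\sqrt{1+8\alpha^2}-1)/2$. Their ratio is largest at $\alpha=2/7$, where it equals $9/8$.

Table 1: Lower bound and asymptotic upper bound on $R_{\rm eq}/T$ without common randomness.

| $\alpha=\beta$ | 0.01 | 0.1 | 2/7 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| $J$ | 0.000198 | 0.0182 | 0.1270 | 0.3333 | 0.8526 |
| $\overline J$ | 0.000200 | 0.0196 | 0.1429 | 0.3660 | 0.8675 |

For images with three colour channels and $\varepsilon=0.01$, the reference rate $T$ is about $9.97$ bits per pixel (bpp). Consider any system that uses $0.05$ bpp and an unlimited seed. Whatever the two distributions are, Theorem 1 matches it in the sense of (2) with $0.52$ bpp and no seed. It also does so with $0.1$ bpp and a seed of $2.9$ bpp.

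## 3 ARCHITECTURAL PRINCIPLE

A system without a seed makes $X$ and $Y$ conditionally independent given the message. Reproducing a good coupling exactly would therefore cost at least its common information (Wyner, 1975). By (1), much less is needed. It suffices to split the coupling into components with small $\tau$, and then to replace each component by the product of its marginals. The next result bounds the cost of such a splitting.

**Theorem 4** (Decorrelation). *Let $(X,Y)\sim p$ have finite support in $\mathbb R^d\times\mathbb R^d$, with $\tau(p)>0$. Let $\varepsilon\in(0,1)$ and $s,t\in[0,1]$. There is a finite-valued $Z$, jointly distributed with $(X,Y)$, such that*
$$\tau(p_{X,Y|Z=z})\le\varepsilon\,\tau(p)\quad\text{for every }z,\tag{4}$$
$$(1-s^2)\,I(X;Z)+(1-t^2)\,I(Y;Z)\le I(X;Y)+(1-s)(1-t)\,d\log\tfrac1\varepsilon.\tag{5}$$

The idea is informally as follows. Some pair of canonical variates of $X$ and $Y$, with correlation $\rho$, carries at least a $1/d$ share of $\tau$. Suppose $\rho$ is small, and reveal a very noisy observation of the sum of the two variates. Each nat revealed about either side lowers $\log\tau$ by about $2/(d\rho)$, and it uses up about $2\rho$ nats of the mutual information. There are only $L$ units of the first quantity and $r$ units of the second to spend. The total cost is thus about $\min\{d\rho L/2,\ r/(2\rho)\}\le\frac12\sqrt{drL}$ at most. The proof in Appendix A.1 replaces this process by a single minimization.

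Theorem 4 is an existence result. For digital sources, an elementary construction gives a product law with a weaker constant and no loss in distortion.

**Theorem 5.** *Let $p_X$ be supported on $\{0,\dots,M\}^d$, and let $k\ge1$ be an integer. If $R\ge r+\frac dk\log(kM+1)$ and $R+R_c\ge kr$, then $D(R,R_c)\le D^{(\infty)}_{\rm cr}(r)$.*

Here the representation is the sum of $k$ source vectors drawn independently given the same target vector.

## 4 RELATED WORKS

Saldi et al. (2015) and Wagner (2022) established the coding theorems behind Definition 1. Xie et al. (2024) evaluated $D(R,R_c)$ for scalar Gaussians. Chen et al. (2025) treated commuting Gaussian covariances with no seed or an unlimited one. For isotropic Gaussians and $r\ll d$, their formulas give $R\approx\sqrt{dr/2}$, so a square-root relation is already visible in that example. Qu et al. (2025), Wang et al. (2026) and Zou et al. (2026) study limited common randomness when the reconstruction law must be close to the source law. The last of these proves that Gaussian sources have the largest distortion for a given covariance. Our results instead compare two resource levels for the same arbitrary pair.

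The closest antecedent of Theorem 4 is the measure decomposition of Eldan (2020); see also El Alaoui & Montanari (2022). It shrinks a whole covariance matrix by a factor $\varepsilon$ at an information cost of order $d\log(1/\varepsilon)$. We borrow its use of small linear tilts. By shrinking only $\tau$, and charging each tilt to the mutual information, we reduce the cost to order $r+\sqrt{dr\log(1/\varepsilon)}$ when $I(X;Y)\le r$. The form of our proof follows the perturbation method of Gohari & Anantharam (2012) and the envelope viewpoint of Nair (2013). Other relaxations of common information, based on maximal correlation or linked to canonical correlations, appear in Yu (2018) and Gastpar & Sula (2020). Theorem 3 uses soft covering (Wyner, 1975; Cuff, 2013).

Square-root bounds of a similar shape are known for monochromatic rectangles in low-rank Boolean matrices (Lovett, 2016) and in disjointness graphs (Hunter et al., 2024). Our converse encodes orthogonality through the lifting $v\mapsto vv^\top$, a device familiar from the vector-in-subspace problem (Raz, 1999).

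## 5 CONCLUSION AND FUTURE WORK

We have bounded the value of common randomness under arbitrary distribution shift, and determined its worst case to first order in the range of Corollary 1. Three gaps remain. We do not know the exact answer between $J$ and $\overline J$ at rates proportional to $T$. The one-shot constant is determined only within a factor of about two. Finally, Theorem 2 does not cover accuracies so fine that $R=O(\sqrt d\,L)$. In particular, we do not know whether a rate factor of order $\sqrt d$ suffices at high rates with no loss in distortion at all. It would also be useful to compute the splitting in Theorem 4 efficiently from samples.

## REFERENCES

- Y. Blau and T. Michaeli. Rethinking lossy compression: The rate-distortion-perception tradeoff. *ICML*, 2019.
- J. Chen, J. Wang, R. Li, H. Zhou, W. Dong, H. Liu, and Y. Yu. Constrained Gaussian Wasserstein optimal transport with commutative covariance matrices. arXiv:2503.03744, 2025.
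- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- M. Gastpar and E. Sula. Common information components analysis. arXiv:2002.00779, 2020.
- A. Gohari and V. Anantharam. Evaluation of Marton's inner bound for the general broadcast channel. *IEEE Trans. Inf. Theory*, 2012.
- Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- H. Liu, G. Zhang, J. Chen, and A. Khisti. Lossy compression with distribution shift as entropy constrained optimal transport. *ICLR*, 2022.
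- S. Lovett. Communication is bounded by root of rank. *J. ACM*, 2016.
- C. Nair. Upper concave envelopes and auxiliary random variables. *Int. J. Adv. Eng. Sci. Appl. Math.*, 2013.
- X. Qu, J. Chen, L. Yu, and X. Xu. Rate-distortion-perception theory for the quadratic Wasserstein space. arXiv:2504.17236, 2025.
- R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.
- N. Saldi, T. Linder, and S. Yüksel. Output constrained lossy source coding with limited common randomness. *IEEE Trans. Inf. Theory*, 2015.
- L. Theis and E. Agustsson. On the advantages of stochastic encoders. arXiv:2102.09270, 2021.
- A. B. Wagner. The rate-distortion-perception tradeoff: The role of common randomness. arXiv:2202.04147, 2022.
- W. Wang, S. Shao, R. Li, J. Qian, J. Chen, and B. Xia. Rate-distortion-perception tradeoff for vector Gaussian sources with limited common randomness: Exact characterization and approximate universality. arXiv:2611.04693, 2026.
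- A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- L. Xie, L. Li, J. Chen, and Z. Zhang. Output-constrained lossy source coding with application to rate-distortion-perception theory. arXiv:2403.14849, 2024.
- Z. Yan, F. Wen, R. Ying, C. Ma, and P. Liu. On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework. *ICML*, 2021.
- L. Yu. On conditional correlations. arXiv:1811.03918, 2018.
- J. Zou, J. Chen, A. Özgür, and J. Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

# A THEORETICAL RESULTS

## A.1 PROOFS OF THE ACHIEVABILITY RESULTS

*Proof of Theorem 4.* Let $\mathcal P$ be the simplex of distributions on the support of $p$. A finite-valued $Z$ is the same thing as a decomposition $p=\sum_zw_zq_z$ with $w_z>0$ and $q_z\in\mathcal P$.

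Let $\mathcal C$ be the set of pairs $(I(X;Z),I(Y;Z))$ over all $Z$ satisfying (4). It is an affine image of the slice $q=p$ of the convex hull of the compact set
$$\{(q,H(q_X),H(q_Y)):\ q\in\mathcal P,\ \tau(q)\le\varepsilon\tau(p)\}.$$
Hence $\mathcal C$ is convex and compact. It therefore suffices to prove (5) with $\gamma_0\triangleq(1-s)(1-t)$ replaced by an arbitrary $\gamma>\gamma_0$.

Define the continuous function
$$F(q)\triangleq s^2H(q_X)+t^2H(q_Y)-H(q)+\gamma d\log\max\{\tau(q),\varepsilon\tau(p)\}.$$
The convex hull of its graph is compact, so some finite decomposition of $p$ minimizes $\sum_zw_zF(q_z)$. We claim that this decomposition satisfies (4). Suppose that a component $q$ has $\tau(q)>\varepsilon\tau(p)$. Expectations in the next three steps are taken under $q$.

*Step 1: choice of direction.* The centered coordinates of $X$ and of $Y$ span two subspaces of $L^2(q)$, each of dimension at most $d$. By the singular value decomposition, they have orthonormal bases $(\xi_i)$ and $(\zeta_j)$ with $\mathbb E[\xi_i\zeta_j]=\rho_i\mathbf 1\{i=j\}$ and $\rho_i\in[0,1]$. Write
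$$X-\mathbb EX=\sum_i\xi_ia_i,\qquad Y-\mathbb EY=\sum_j\zeta_jb_j,\qquad a_i,b_j\in\mathbb R^d.$$
Then $\tau(q)=\sum_i\rho_i\langle a_i,b_i\rangle$, so some index has $\rho_i\langle a_i,b_i\rangle\ge\tau(q)/d>0$. Fix this index and drop it from the notation. In particular, $\rho>0$.

*Step 2: second variation.* Let $S$ be a linear combination of $\xi$ and $\zeta$ with $u\triangleq\mathbb E[S\xi]>0$ and $v\triangleq\mathbb E[S\zeta]>0$. Since $\mathbb ES=0$, the measure $q_\theta\triangleq(1+\theta S)q$ lies in $\mathcal P$ for small $|\theta|$.

The variable $S$ is orthogonal to all the other basis elements, so $\mathbb E[SX]=ua$ and $\mathbb E[SY]=vb$. Hence $\tau(q_\theta)$ is a quadratic polynomial in $\theta$ with leading coefficient $-uv\langle a,b\rangle$. At $\theta=0$,
$$\frac{d^2}{d\theta^2}\log\tau(q_\theta)\le-\frac{2uv\langle a,b\rangle}{\tau(q)}\le-\frac{2uv}{d\rho}.$$
The second derivatives of the joint entropy and of the two marginal entropies are $-\mathbb ES^2$, $-\mathbb E[\mathbb E[S|X]^2]$ and $-\mathbb E[\mathbb E[S|Y]^2]$. By Cauchy–Schwarz, the last two are at most $-u^2$ and $-v^2$. Near $\theta=0$ the maximum in $F$ equals $\tau(q_\theta)$. Therefore
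$$F''\triangleq\frac{d^2}{d\theta^2}F(q_\theta)\Big|_{\theta=0}\le\mathbb ES^2-s^2u^2-t^2v^2-\frac{2\gamma uv}{\rho}.\tag{6}$$

*Step 3: a negative direction.* If $\rho=1$, take $S=\xi=\zeta$. Then (6) gives
$$F''<1-s^2-t^2-2\gamma_0=-(s+t-1)^2\le0.$$
If $\rho<1$, put $\omega=1-\rho^2\in(0,1)$. Now $u$ and $v$ can be prescribed freely, and $\mathbb ES^2=(u^2+v^2-2\rho uv)/\omega$. Take $u=\sqrt{1-t^2\omega}$ and $v=\sqrt{1-s^2\omega}$. Then (6) becomes
$$\omega F''\le2uv\Big(uv-\rho-\frac{\gamma\omega}\rho\Big).$$
Expanding both sides verifies the identity
$$\Big(\rho+\frac{\gamma_0\omega}\rho\Big)^2-(1-s^2\omega)(1-t^2\omega)=\omega\Big(\frac{\gamma_0}\rho-st\rho\Big)^2.$$
It gives $uv\le\rho+\gamma_0\omega/\rho$. Since $\gamma>\gamma_0$, we again have $F''<0$.

In either case, splitting $q$ equally into $q_\theta$ and $q_{-\theta}$ for small $\theta$ lowers $\sum_zw_zF(q_z)$. This contradiction proves (4).

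Finally, the entropy terms of $F$ equal $I(X;Y)-(1-s^2)H(X)-(1-t^2)H(Y)$. Comparison with the trivial decomposition gives $\sum_zw_zF(q_z)\le F(p)$. By (4), this reads
$$(1-s^2)I(X;Z)+(1-t^2)I(Y;Z)+I(X;Y|Z)\le I(X;Y)+\gamma dL.$$
Dropping $I(X;Y|Z)\ge0$ completes the proof. $\square$

*Proof of Theorem 1.* Put $r=TJ(\alpha,\beta)$.

*Step 1: meeting both constraints.* Let $p$ be finitely supported, with $\tau(p)>0$ and $I(X;Y)\le r$. We show that some $Z$ satisfies (4), $I(X;Z)\le\alpha T$ and $I(Y;Z)\le\beta T$.

Otherwise the compact convex set $\mathcal C$ misses the quadrant $(-\infty,\alpha T]\times(-\infty,\beta T]$. There is then a nonzero $\lambda\in[0,\infty)^2$ with
$$\lambda_1I_1+\lambda_2I_2>T(\lambda_1\alpha+\lambda_2\beta)\quad\text{for all }(I_1,I_2)\in\mathcal C.\tag{7}$$
Define
$$\Phi(s,t)\triangleq(1-s^2)\alpha+(1-t^2)\beta-2(1-s)(1-t),\qquad s_*=\frac{1-\beta}{1-\alpha\beta},\qquad t_*=\frac{1-\alpha}{1-\alpha\beta}.$$
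Direct substitution gives
$$\Phi(1-\beta t,t)=J+\beta(1-\alpha\beta)(t-t_*)^2,\qquad\Phi(s,1-\alpha s)=J+\alpha(1-\alpha\beta)(s-s_*)^2.$$
The lines $s=1-\beta t$ and $t=1-\alpha s$ meet at $(s_*,t_*)\in(0,1)^2$. Thus $\Phi\ge J$ on the broken line from $(1,0)$ through $(s_*,t_*)$ to $(0,1)$.

Along this path, the vector $(1-s^2,1-t^2)$ never vanishes and moves continuously from $(0,1)$ to $(1,0)$. At some point it is a positive multiple of $\lambda$. For that $(s,t)$, Theorem 4 provides $(I_1,I_2)\in\mathcal C$ with
$$(1-s^2)I_1+(1-t^2)I_2\le TJ+2(1-s)(1-t)T\le T\big[(1-s^2)\alpha+(1-t^2)\beta\big].$$
This contradicts (7).

*Step 2: general distributions.* Take any coupling of $p_X$ and $p_Y$ with $I(X;Y)\le r$, and let $\tau$ be the trace of its cross-covariance. Let $X'$ be the conditional mean of $X$ given its cell in a finite partition of $\mathbb R^d$, and define $Y'$ likewise. Then $I(X';Y')\le r$, $\mathbb E[X|X']=X'$ and $\mathbb E[Y|Y']=Y'$. The partitions can be refined so that $X'\to X$ and $Y'\to Y$ in $L^2$. Then $\tau'\triangleq\tau(p_{X',Y'})\to\tau$.

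If $\tau'>0$, take $Z$ from Step 1 applied to $(X',Y')$. Otherwise let $Z$ be constant. Form the new joint law
$$p_Z\;p_{X'|Z}\;p_{Y'|Z}\;p_{X|X'}\;p_{Y|Y'}.\tag{8}$$
It has the required marginals and satisfies $X\leftrightarrow Z\leftrightarrow Y$. By data processing, $I(X;Z)\le R$ and $I(Y;Z)\le R+R_c$. By the law of total covariance, the trace of the cross-covariance of $(X,Y)$ under (8) is
$$\mathbb E\big\langle\mathbb E[X'|Z],\mathbb E[Y'|Z]\big\rangle-\langle\mathbb EX,\mathbb EY\rangle=\tau'-\mathbb E\,\tau(p_{X',Y'|Z})\ge(1-\varepsilon)\tau',$$
where $p_{X',Y'|Z}$ is the conditional law before the replacement (8).

By (1), $D(R,R_c)\le D_{\max}-2(1-\varepsilon)\tau'$. Letting $\tau'\to\tau$ and optimizing over the coupling yields (2). $\square$

*Proof of Theorem 3.* Start from a coupling with $I(X;Y)\le r$ and discretize it as above. If $\tau'\le0$, let $Z$ be constant. Otherwise apply Theorem 4 to $(X',Y')$ with $s=t=1/(1+\theta)$, where $\theta=\sqrt{r/(dL)}$. This gives (4) and
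$$I(X';Z)+I(Y';Z)\le\frac{r(1+\theta)^2+\theta^2dL}{\theta(2+\theta)}=r+\frac{2r}{\theta(2+\theta)}\le r+\frac r\theta=\Lambda.$$
In both cases, the chain $p_Zp_{X'|Z}p_{Y'|Z}$ has cross-covariance trace at least $(1-\varepsilon)\tau'$.

Apply Lemma 1 of Appendix A.3 to this chain, noting that $\sigma_{X'}\le\sigma_X$ and $\sigma_{Y'}\le\sigma_Y$. Then attach the kernels $p_{X|X'}$ and $p_{Y|Y'}$, which leave the trace unchanged. The result is a one-shot system with the stated entropy and with distortion at most
$$D_{\max}-2(1-\varepsilon)\tau'+\delta\sigma_X\sigma_Y.$$
Let $\tau'\to\tau$ and optimize over the coupling. $\square$

*Proof of Theorem 5.* Take a coupling with $I(X;Y)\le r$. Given $Y$, draw $X_1,\dots,X_k$ independently from $p_{X|Y}$, and set $Z=\sum_iX_i$. Then $I(Y;Z)\le I(Y;X_1,\dots,X_k)\le kr$. Conditional independence and symmetry give
$$k\,I(X_1;Z|Y)\le I(X_1,\dots,X_k;Z|Y)\le H(Z)\le d\log(kM+1).$$
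Hence $I(X_1;Z)\le I(X_1;Y)+I(X_1;Z|Y)\le R$.

Symmetry also gives $\mathbb E[X_1|Z]=Z/k$, and so
$$\mathbb E\big\langle\mathbb E[X_1|Z],\mathbb E[Y|Z]\big\rangle=\mathbb E\langle Z/k,Y\rangle=\mathbb E\langle X_1,Y\rangle.$$
The chain $p_Zp_{X_1|Z}p_{Y|Z}$ therefore has exactly the distortion of the original coupling. $\square$

## A.2 ORTHOGONAL FRAMES AND THE CONVERSE

Fix integers $k,l,m\ge1$ and put $n=k+l+m$. Let $A\in\mathbb R^{m\times k}$ have $\mathcal N(0,1/m)$ entries, and let $B\in\mathbb R^{m\times l}$ and $C\in\mathbb R^{k\times l}$ have $\mathcal N(0,1)$ entries, all independent. Define
$$P=\begin{pmatrix}\mathrm{Id}_k\\A\\C^\top\end{pmatrix}\in\mathbb R^{n\times k},\qquad Q=\begin{pmatrix}-A^\top B-C\\B\\\mathrm{Id}_l\end{pmatrix}\in\mathbb R^{n\times l},$$
so that $P^\top Q=0$. Write $P_3$ for the bottom block of $P$ and $Q_1$ for the top block of $Q$.

Equip the symmetric $n\times n$ matrices with the Frobenius inner product. Let $\Pi$ be the orthogonal projection that erases the first $k\times k$ and the last $l\times l$ diagonal blocks. Its range has dimension
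$$d(k,l,m)=\tfrac12\big[n(n+1)-k(k+1)-l(l+1)\big].$$
Let $p_X$ be the law of $\Pi(PP^\top)$ and $p_Y$ the law of $-\Pi(QQ^\top)$. After padding with zeros, this is a pair on $\mathbb R^d$ for any $d\ge d(k,l,m)$.

**Theorem 6.** *For this pair, $D_{\max}-W_2^2=8kl$, and*
$$D^{(\infty)}_{\rm cr}(r)-W_2^2\le8kl\,e^{-2r/(kl)}\qquad\text{for }r\ge\tfrac{kl}2\log2,\tag{9}$$
$$D(R,R_c)-W_2^2\ge2kl\exp\Big[-\frac2n\Big(\frac Rk+\frac{R+R_c}l\Big)\Big]\qquad\text{for }R,R_c\ge0.\tag{10}$$

*Proof.* The random entries of $P$ can be read from the first block column of $X$, and those of $Q$ from the last block column of $Y$. Couplings of $X$ and $Y$ thus correspond to couplings of $P$ and $Q$. Under any coupling,
$$\|P^\top Q\|^2=\langle PP^\top,QQ^\top\rangle=-\langle X,Y\rangle+\|Q_1\|^2+\|P_3\|^2.$$
The means of the last two terms depend only on the marginals, and the defining coupling has $P^\top Q=0$. Hence every coupling satisfies
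$$\mathbb E\|X-Y\|^2=W_2^2+2\,\mathbb E\|P^\top Q\|^2.\tag{11}$$

We have $\mathbb E[PP^\top]=\mathrm{diag}(\mathrm{Id}_k,\frac km\mathrm{Id}_m,k\,\mathrm{Id}_l)$. The diagonal blocks of $\mathbb E[QQ^\top]$ are $2l\,\mathrm{Id}_k$, $l\,\mathrm{Id}_m$ and $\mathrm{Id}_l$. The independent coupling therefore has $\mathbb E\|P^\top Q\|^2=4kl$, which gives the first claim.

*Proof of (9).* Put $\delta^2=2e^{-2r/(kl)}\le1$. In $Q$ only, replace $C$ by $\sqrt{1-\delta^2}\,C+\delta N$, where $N$ is an independent copy of $C$. The law of $Q$ is unchanged, and
$$\mathbb E\|P^\top Q\|^2=2kl\big(1-\sqrt{1-\delta^2}\big)\le2kl\delta^2.$$
The matrix $B$ is independent of $P$, and the entries of $Q_1$ have variance $2$. Thus
$$I(P;Q)=h(Q_1|B)-h(\delta N)\le\frac{kl}2\log\frac2{\delta^2}=r.$$
Now (11) gives (9).

*Proof of (10).* Let $Z$ be feasible in Definition 1. Put $\Sigma=\mathbb E[PP^\top|Z]$ and $\Gamma=\mathbb E[QQ^\top|Z]$. Let $P'$ and $Q'$ be $P$ and $Q$ without their identity blocks.

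The Schur complement of the block $\mathrm{Id}_k$ in $\Sigma$ is the sum of the conditional covariance matrices of the $k$ columns of $P'$. Its determinant is $\det\Sigma$. Subadditivity of entropy, the Gaussian entropy bound and concavity of $\log\det$ give
$$h(P'|Z)\le\frac k2\Big[(n-k)\log\frac{2\pi e}k+\mathbb E\log\det\Sigma\Big].$$
Also $h(P')=\frac k2[(n-k)\log(2\pi e)-m\log m]$ and $h(P')-h(P'|Z)\le R$. Hence
$$\mathbb E\log\det\Sigma\ge(n-k)\log k-m\log m-\frac{2R}k.$$
For the target, $h(Q')\ge h(B)+h(Q_1|A,B)=\frac l2(n-l)\log(2\pi e)$. The same argument yields
$$\mathbb E\log\det\Gamma\ge(n-l)\log l-\frac{2(R+R_c)}l.$$

We now use conditional independence, the AM–GM inequality for the eigenvalues of $\Sigma^{1/2}\Gamma\Sigma^{1/2}$, and Jensen's inequality:
$$\mathbb E\|P^\top Q\|^2=\mathbb E\operatorname{tr}(\Sigma\Gamma)\ge n\exp\Big[\frac{\mathbb E\log\det\Sigma+\mathbb E\log\det\Gamma}n\Big]\ge\frac{n\,kl}{(k^kl^lm^m)^{1/n}}\,e^{-\frac2n\left(\frac Rk+\frac{R+R_c}l\right)}.$$
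Since $(k^kl^lm^m)^{1/n}\le n$, (11) gives (10). $\square$

*Proof of Theorem 2.* The inequalities for $\overline J$ are proved in Lemma 2 of Appendix A.3. It remains to bound $R_{\rm eq}$.

Let $\varepsilon\le1/2$ and $r=klL/2$. For the pair in Theorem 6, the right side of (2) is at most $W_2^2+16kl\varepsilon$. By (10), inequality (2) fails for this pair on $\mathbb R^d$ whenever
$$d(k,l,m)\le d\qquad\text{and}\qquad\frac dn\Big(\frac\alpha k+\frac\beta l\Big)<1-\frac{\log8}L.\tag{12}$$
It then fails for all larger $r$ as well. So (12) implies $R_{\rm eq}\le klL/2=T\,kl/d$.

Put $j=\overline J(\alpha,\beta)$. Define $0<u\le v$ and $\nu$ by
$$uv=j,\qquad\frac uv=\sqrt{\frac{\alpha^2-j^2}{\beta^2-j^2}},\qquad\nu=\frac\alpha u+\frac\beta v.$$
By (3), $v^2(\alpha^2-j^2)=u^2(\beta^2-j^2)=j(j-\alpha\beta)$. Therefore
$$\nu^2-u^2-v^2=\frac{v^2(\alpha^2-j^2)+u^2(\beta^2-j^2)}{j^2}+\frac{2\alpha\beta}j=2.\tag{13}$$

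Eventually $\beta\le\beta_0$ for some $\beta_0<1$. Lemma 2 then gives $j\le\kappa\alpha$, where $\kappa=2\beta_0/(1+\beta_0^2)<1$. It follows that
$$v^2\le\frac j{\sqrt{\alpha^2-j^2}}\le\frac\kappa{\sqrt{1-\kappa^2}}.$$
Hence $u$, $v$ and, by (13), $\nu$ are bounded. Two facts follow. First, $u\sqrt d\ge\alpha\sqrt d/\nu\to\infty$. Second, $\nu-u-v=(2-2j)/(\nu+u+v)$ is bounded away from zero.

Fix a sufficiently small $\eta>0$, and choose
$$k=\lceil(1+\eta)u\sqrt d\rceil,\qquad l=\lceil(1+\eta)v\sqrt d\rceil,\qquad n=\lfloor\nu\sqrt d\rfloor-1.$$
Then $m=n-k-l\ge1$ eventually. By (13), $d(k,l,m)\le\frac d2(\nu^2-u^2-v^2)=d$. Moreover,
$$\frac dn\Big(\frac\alpha k+\frac\beta l\Big)\le\frac{\nu\sqrt d}{(1+\eta)n}\longrightarrow\frac1{1+\eta}.$$
Since $L\to\infty$, condition (12) holds eventually. Thus
$$R_{\rm eq}\le T\,\frac{kl}d=(1+o(1))(1+\eta)^2\,Tj.$$
Letting $\eta\to0$ completes the proof. $\square$

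*Proof of Corollary 2.* For the upper bound on $c_d$, take $\varepsilon=e^{-2r}$, so that $T=dr$. Let $c=(1+\sqrt{8d+1})/4$. Then $c<d$ and $2c^2=c+d$, so $TJ(c/d,c/d)=r$. The proof of Theorem 1 establishes (2) at this rate, and hence
$$D(cr,0)\le D^{(\infty)}_{\rm cr}(r)+e^{-2r}D_{\max}.$$
Thus $c_d\le c\le\sqrt{d/2}+\frac12$.

For the upper bound on $c_d^{(1)}$, apply Theorem 3 with $\varepsilon=\delta=e^{-2r}$. The rate used is $(\sqrt{2d}+9)r+O(\log r)$, and $D^{(\infty)}_{\rm cr}\le D_{\rm cr}$.

For the lower bounds, take $k=l=1$ and the largest $n$ with $n(n+1)/2-2\le d$. Then $n\ge3$ and $n>\sqrt{2d}-\frac32$. For large $r$, Theorem 6 gives
$$D^{(\infty)}_{\rm cr}(r)-W_2^2\le8e^{-2r},\qquad D_{\rm ncr}(cr)-W_2^2\ge D(cr,0)-W_2^2\ge2e^{-4cr/n}.$$
Hence $c_d\ge n/2$.

For the one-shot case we use the strong functional representation lemma (Li & El Gamal, 2018). It states that any pair with $I(X;Y)<\infty$ can be realized with $Y$ a function of $(X,U)$, with $U$ independent of $X$, and with $H(Y|U)\le I(X;Y)+\log_2(I(X;Y)+1)+4$, all in bits. Taking $Z=Y$ in Definition 3 gives $D_{\rm cr}(r)-W_2^2\le e^{-2r+O(\log r)}$. Hence $c_d^{(1)}\ge n/2$ as well. $\square$

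## A.3 AUXILIARY RESULTS

**Lemma 1** (From Information to Entropy). *Let $X\leftrightarrow Z\leftrightarrow Y$ be finite-valued, with $I(X;Z)+I(Y;Z)\le\Lambda$, and let $\delta\in(0,1)$. There is a chain $\tilde X\leftrightarrow W\leftrightarrow\tilde Y$ with $\tilde X\sim p_X$ and $\tilde Y\sim p_Y$ such that*
$$H(W)\le\Lambda+3\log(\Lambda+4)+4\log\tfrac1\delta+16,\qquad\tau(p_{\tilde X,\tilde Y})\ge\tau(p_{X,Y})-\tfrac\delta2\sigma_X\sigma_Y.$$

*Proof.* We may assume that $X$ and $Y$ are centered. We use the standard bound $H(N)\le1+\log(1+\mathbb EN)$ for a nonnegative integer variable $N$.

*Step 1: bounding the likelihood ratios.* Define
$$K_1=\Big\lceil\log^+\frac{p(X|Z)}{p(X)}\Big\rceil,\qquad K_2=\Big\lceil\log^+\frac{p(Y|Z)}{p(Y)}\Big\rceil,\qquad V=(Z,K_1,K_2).$$
The negative part of an information density has mean at most $1/e$, so $\mathbb EK_1+\mathbb EK_2\le\Lambda+3$. Given $Z$, the variable $K_1$ depends only on $X$, and $K_2$ only on $Y$. Hence $X\leftrightarrow V\leftrightarrow Y$.

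Let
$$K=\big\lceil K_1+K_2-\log p(K_1|Z)-\log p(K_2|Z)\big\rceil.$$
This is a function of $V$. For all $x$ and $y$, it satisfies $p(x|V)\le e^Kp(x)$ and $p(y|V)\le e^Kp(y)$. Moreover,
$$\mathbb EK\le\Lambda+4+H(K_1)+H(K_2)\le\Lambda+6+2\log(\Lambda+4).$$
Thus $1+\mathbb EK\le3(\Lambda+4)$, and $H(K)\le1+\log3+\log(\Lambda+4)$.

*Step 2: a random codebook.* Put $\eta=\delta^2/32$, $w_k=\mathbb P(K=k)$ and $N_k=\lceil e^k/\eta^2\rceil$. For each $k$ with $w_k>0$, draw $V_{k,1},\dots,V_{k,N_k}$ from $p_{V|K=k}$, all independently. Let $W=(k,i)$ with probability $w_k/N_k$. Whatever the codebook is,
$$H(W)\le H(K)+\mathbb EK+\log\frac2{\eta^2}\le\Lambda+3\log(\Lambda+4)+4\log\tfrac1\delta+16.$$

Given the codebook and $W$, draw $X^\circ\sim p_{X|V=V_W}$ and $Y^\circ\sim p_{Y|V=V_W}$ independently. Averaged over the codebook, $(X^\circ,Y^\circ)$ has law $p_{X,Y}$. Let $\mu$ be the law of $X^\circ$ given the codebook. Then $\mathbb E\mu(x)=p(x)$, and
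$$\operatorname{Var}\mu(x)\le\sum_k\frac{w_k^2}{N_k}\,e^kp(x)\,p(x|K=k)\le\eta^2p(x)^2.$$

*Step 3: correcting the marginals.* For each codebook, generate $\tilde X\sim p_X$ from $X^\circ$ by a maximal coupling. Generate $\tilde Y\sim p_Y$ from $Y^\circ$ in the same way, with independent randomness. Every codebook then yields a chain $\tilde X\leftrightarrow W\leftrightarrow\tilde Y$ with exact marginals. Averaging over codebooks,
$$\mathbb E\|\tilde X-X^\circ\|^2\le2\sum_x\|x\|^2\,\mathbb E|\mu(x)-p(x)|\le2\eta\sigma_X^2,$$
and likewise for $Y$. By Cauchy–Schwarz,
$$\mathbb E\langle\tilde X,\tilde Y\rangle-\mathbb E\langle X^\circ,Y^\circ\rangle=\mathbb E\langle\tilde X-X^\circ,\tilde Y\rangle+\mathbb E\langle X^\circ,\tilde Y-Y^\circ\rangle\ge-2\sqrt{2\eta}\,\sigma_X\sigma_Y=-\tfrac\delta2\sigma_X\sigma_Y.$$
Some codebook does at least as well as the average. $\square$

**Lemma 2** (Comparison of the Two Bounds). *For $0<\alpha\le\beta<1$, we have $\overline J\le2\alpha\beta/(1+\beta^2)$ and $\overline J\le\frac98J$.*

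*Proof.* Write $j=\overline J$. Squaring (3) gives
$$j\,(1+\alpha^2+\beta^2-j^2)=2\alpha\beta.\tag{14}$$
The first claim follows because $j<\alpha$.

For the second, put $z=(\alpha+\beta)/2$ and $\Delta=(\beta-\alpha)^2/4\le(1-z)^2$. Then $\alpha\beta=z^2-\Delta$ and $\alpha^2+\beta^2=2z^2+2\Delta$. Let $w=\sqrt{1+8z^2}$ and $j_0=(w-1)/2$, so that $j_0+j_0^2=2z^2$ and $j_0\le z$.

The function $f(x)=x(1+2z^2-x^2)$ is increasing on $[0,z]$. By (14), $f(j)\le2z^2=f(j_0)$, so $j\le j_0$. Using (14) again,
$$j\le\frac{2\alpha\beta}{1+j_0+2\Delta},\qquad\text{while}\qquad J=\frac{2\alpha\beta(1-z)}{1-z^2+\Delta}.$$
It therefore suffices to show that $8(1-z^2+\Delta)\le9(1-z)(1+j_0+2\Delta)$. This is the same as
$$(18z-10)\,\Delta\le(1-z)\,g,\qquad g\triangleq\tfrac92w-\tfrac72-8z.\tag{15}$$

Cauchy–Schwarz gives $9w\ge7+16z$ and $33w\ge17+80z$. The first inequality yields $g\ge0$, which proves (15) when $18z\le10$. The second yields $g\ge(32z-13)/11$, and so
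$$g-(18z-10)(1-z)\ge\frac{198z^2-276z+97}{11}>0,$$
because $276^2<4\cdot198\cdot97$. Together with $\Delta\le(1-z)^2$, this proves (15) when $18z>10$. $\square$
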